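\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Gradient descent is nearly optimal among deterministic algorithms for finding stationary points of pseudoconvex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an objective function with an $L$-Lipschitz gradient and initial gap $\Delta$, gradient descent finds a point with gradient norm at most $\eps$ in $O(L\Delta/\eps^2)$ steps. Under convexity, about the square root of this number is enough. We prove that under pseudoconvexity, in high dimension, no deterministic algorithm improves on gradient descent by more than a polylogarithmic factor. This holds without constraints and for every local oracle. More precisely, in dimension $m$ and with a minimizer within distance $R$, the deterministic complexity of both the quasiconvex and the pseudoconvex class is $\min\{m,\,L\Delta/\eps^2,\,LR/\eps\}$ up to logarithmic factors. The proof uses a resisting oracle that builds convex sublevel sets in response to the queries, by means of a smooth substitute for the convex hull of a family of balls. As applications, the self-adaptive algorithm of Thang and Hai is nearly optimal among deterministic algorithms, and deterministic acceleration remains impossible when the Polyak--\L{}ojasiewicz inequality is added to pseudoconvexity.

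\medskip\noindent
\textbf{Keywords} quasiconvex functions $\cdot$ pseudoconvex functions $\cdot$ oracle complexity $\cdot$ stationary points $\cdot$ self-adaptive step-sizes

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C60 $\cdot$ 68Q25
\end{abstract}

\section{Introduction}

Quasiconvex and pseudoconvex functions are the classical setting in which gradient methods keep the qualitative behavior they have on convex problems. Subgradient methods for such functions were analyzed in \cite{Nes84} (Nesterov, 1984), \cite{Kiwiel} (Kiwiel, 2001) and \cite{Hu} (Hu et al., 2020). For smooth objectives, Thang and Hai \cite{TH} proposed Algorithm GDA, which adapts its step-size without line-search in the spirit of \cite{Konnov} (Konnov, 2018). They proved that its iterates converge to a stationary point in the quasiconvex case and to a solution in the pseudoconvex case. Their convergence rate, however, requires convexity. This raises the question of how fast any algorithm can be under generalized convexity alone.

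The answer is known for the two neighboring classes. Let the gradient be $L$-Lipschitz, let $\Delta$ bound the initial objective gap, and let $R$ bound the initial distance to a minimizer. For general nonconvex functions, finding a point with gradient norm at most $\eps$ takes $\Theta(L\Delta/\eps^2)$ queries in high dimension (see \cite{CDHS1}, Carmon et al., 2020). The order $\eps^{-2}$ is necessary already in dimension seven (see \cite{ZLS}, Zhou et al., 2026). For convex functions the complexity drops, up to logarithms, to $\sqrt{L\Delta}/\eps$, or to $\sqrt{LR/\eps}$ in terms of the distance (see \cite{Nes12,CDHS2}).

Some intermediate classes are also understood. Quasar-convex functions admit accelerated methods, with nearly matching lower bounds (see \cite{HSS}, Hinder et al., 2020). The Polyak--\L{}ojasiewicz inequality does not allow acceleration (see \cite{Yue}, Yue et al., 2023, and \cite{Masiha}, Masiha et al., 2026). These lower bounds rest on nonconvex chain functions and do not provide convex sublevel sets. For stationary points of smooth quasiconvex functions, the only lower bounds we know in the literature are the convex ones. They leave a quadratic gap, between $\eps^{-1}$ and $\eps^{-2}$ for given $\Delta$, and between $\eps^{-1/2}$ and $\eps^{-1}$ for given $R$.

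In this paper, we close both gaps for deterministic algorithms, up to logarithmic factors. With $M=\min\{L\Delta/\eps^2,LR/\eps\}$, we show that $\Omega(M/\log^8M)$ queries are necessary in high dimension, even for unconstrained pseudoconvex problems. Classical methods need $O(M)$ queries. Thus, for a given initial gap, a function with convex sublevel sets and no spurious stationary points can be almost as hard for a deterministic algorithm as an arbitrary smooth function.

The proof follows the resisting oracle principle of Nemirovski and Yudin \cite{NY}. As in \cite{GN} (Guzm\'an and Nemirovski, 2015), a nonsmooth function is built adaptively and then smoothed. Our smoothing is the sup-convolution of Lasry and Lions \cite{LL}. Two ingredients are new. The first is a way of merging growing balls into convex sets that keeps a dimension-free upper bound on the curvature of the resulting function. The second is a rule for placing later balls that preserves all earlier answers at only a logarithmic cost.

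Section 2 fixes the oracle model and collects the tools we need. Section 3 describes the resisting oracle and proves the lower bound. Section 4 applies it to the complexity of quasiconvex programming, to Algorithm GDA and to the Polyak--\L{}ojasiewicz class. Section 5 concludes.

\section{Preliminaries}

We study the problem
\begin{equation}\label{OP}
\min_{x\in C}f(x),\tag{OP($f,C$)}
\end{equation}
where $f:\R^m\to\R$ has a Lipschitz gradient, a solution $x^*$ exists, and an initial point $x^0$ is given. Unless stated otherwise, $C=\R^m$. A lower bound for this case is also one for the class of problems with closed convex feasible sets. We write $f^*=f(x^*)$ and call $x$ \emph{$\eps$-stationary} if $\|\nabla f(x)\|\le\eps$.

Norms are Euclidean, $B(\rho)$ is the open ball of radius $\rho$ about the origin, and $\log$ has base two. We put $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, coordinatewise for vectors. The Lebesgue measure of $A\subset\R$ is $|A|$.

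\begin{definition}\cite{Mangasarian}
A function $f$ is \emph{quasiconvex} if its sublevel sets are convex. A differentiable function $f$ is \emph{pseudoconvex} if $f(y)<f(x)$ implies $\ip{\nabla f(x)}{y-x}<0$.
\end{definition}

\begin{definition}
A \emph{deterministic algorithm} chooses queries $x^1,x^2,\ldots\in\R^m$, each as an arbitrary function of $x^0$, the parameters of the problem class and the previous answers. The answer at $x^k$ is the germ of $f$ at $x^k$, so functions that coincide near $x^k$ give the same answer. The output of the algorithm counts as a query.
\end{definition}

The germ determines the value, the gradient and any higher derivatives that exist. Our upper bounds use only values and gradients.

\begin{proposition}\label{p:qc}
Let $f$ be differentiable.
\begin{itemize}
\item[(i)] \textup{\cite{Mangasarian}} If $f$ is pseudoconvex, it is quasiconvex. If $f$ is quasiconvex, then $f(y)\le f(x)$ implies $\ip{\nabla f(x)}{y-x}\le0$.
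\item[(ii)] If $f$ is quasiconvex and every stationary point is a global minimizer, then $f$ is pseudoconvex.
\end{itemize}
\end{proposition}

Part (ii) is also classical. If $f(y)<f(x)$, then $\nabla f(x)\ne0$, and it suffices to apply (i) to $y+\tau\nabla f(x)$ with a small $\tau>0$.

\begin{proposition}\label{p:descent}\textup{\cite{Nes04}}
If $\nabla f$ is $L$-Lipschitz, then for all $x,y$,
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le2L\,(f(x)-\inf f).
\]
\end{proposition}

The next lemma is the regularization of \cite{LL}, together with the observation that it preserves quasiconvexity.

\begin{lemma}\label{l:LL}
Let $\Lambda>0$ and let $E:\R^N\to\R$ be a quasiconvex function such that $E-\frac\Lambda2\|\cdot\|^2$ is concave. Then
\[
F(\xi)=\max_y\left\{E(y)-\Lambda\|y-\xi\|^2\right\}
\]
is quasiconvex and has a $2\Lambda$-Lipschitz gradient. If $y$ is the maximizer for $\xi$, then
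\begin{equation}\label{e:transfer}
E(y+d)-E(y)\le F(\xi+d)-F(\xi)\qquad\forall d\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
The maximand is strongly concave in $y$, so it has a unique maximizer. The representation $F(\xi)=\max_b\{E(\xi+b)-\Lambda\|b\|^2\}$ gives \eqref{e:transfer}. It also shows that $F$ is a supremum of quasiconvex functions, hence quasiconvex. The function $F+\Lambda\|\cdot\|^2$ is a supremum of affine functions, hence convex. The function
\[
F(\xi)-\Lambda\|\xi\|^2=\max_y\left\{E(y)-\tfrac\Lambda2\|y\|^2-\tfrac\Lambda2\|y-2\xi\|^2\right\}
\]
is concave, because this maximand is jointly concave. These two properties are the standard characterization of a $2\Lambda$-Lipschitz gradient.
\end{proof}

\section{Main results}

\subsection{The resisting oracle}

Fix the number of queries $N\ge4$ and set
\[
n=\lceil\log(16N)\rceil\ge6,\qquad q=\frac12+\frac1{n-2},\qquad \Lambda=10^6n^5,\qquad V=3n^{3/2}.
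\]
Note that $\frac12<q\le\frac34$, $q(1-\frac2n)=\frac12$ and $16N\le2^n<32N$.

A \emph{profile} is a nonincreasing function $a:(0,n)\to\R$ with $\sup a-\inf a\le2^n$. For a profile $a$, define
\begin{align*}
W(a)&=\int_0^1(a(u)+8)_+^q\,du,\\
X_i(a)&=1-\int_0^i\left(2^{-i}a(u)\right)_-^2du,\qquad i=1,\ldots,n,\\
Y(a)&=1-\frac1{12n^2}\sum_{i=1}^n\int_0^i\left(1-2^{-i}a(u)\right)_+^2du.
\end{align*}
We call $a$ \emph{admissible} if $X_i(a)>0$ for all $i$. Every nonnegative profile is admissible. We will see that $W$ and $Y$ are positive on admissible profiles. The \emph{radius} of such a profile is the weighted geometric mean
\begin{equation}\label{e:r}
r(a)=W(a)^{1-2/n}\;Y(a)^{1/n}\prod_{i=1}^nX_i(a)^{1/n^2}.
\end{equation}

Next, let $v^1,\ldots,v^{2N}\in\R^N$ satisfy
\begin{equation}\label{e:v}
v^j\in\R^N_+,\qquad\|v^j\|\le2\sqrt n,\qquad\text{and, if }j\le N,\quad v^j_j=1,\quad v^j_l=0\ \ (l>j).
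\end{equation}
Let $z:[0,16N]\to\R^N$ be the polygonal path with $z(0)=-\frac1n(1,\ldots,1)$ and $z'=v^j$ on $(8j-8,8j)$. For $1\le k\le2N$, let $\Theta_k$ be the set of nonnegative Borel measures on $[0,8k]$ of total mass $n$. For $\theta\in\Theta_k$, put $z_\theta=\int z\,d\theta$. Let $s_\theta:(0,n)\to[0,8k]$ be the right-continuous nonincreasing function that carries Lebesgue measure to $\theta$. Then $t+s_\theta$ is a profile for every $t\in\R$. Define
\begin{align*}
S_k(t)&=\bigcup\left\{z_\theta+\R^N_++B\big(r(t+s_\theta)\big):\ \theta\in\Theta_k,\ t+s_\theta\text{ admissible}\right\},\\
E_k(y)&=\inf\{t:y\in S_k(t)\},\qquad F_k(\xi)=\sup_y\left\{E_k(y)-\Lambda\|y-\xi\|^2\right\}.
\end{align*}
These objects depend only on $v^1,\ldots,v^k$. Finally, put
\[
\varphi(s)=\int_0^s\min\{1,\tau_+\}\,d\tau,\qquad g_k(\xi)=\varphi\big(F_k(\xi)+16N\big).
\]
The following procedure plays against a given deterministic algorithm. In it, $e^j$ is the $j$th coordinate vector of $\R^N$ for $j\le N$, and $e^j=0$ for $j>N$.

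\begin{algorithm}\label{alg}(Algorithm RO)

\noindent\textbf{Step 0.} Given $L,\eps>0$ and $x^0\in\R^m$ with $m\ge2N$, put $\beta=28\Lambda V\eps/L$ and $\alpha=L\beta^2/(14\Lambda)$. Set $k=1$.

\noindent\textbf{Step 1.} Receive the query $x^k$. Choose a unit vector $U_k\in\R^m$ orthogonal to $U_1,\ldots,U_{k-1}$ and to $x^1-x^0,\ldots,x^k-x^0$. Put
\[
\pi_k(x)=\frac1\beta\sum_{l\le k}\ip{U_l}{x-x^0}e^l,\qquad\xi^k=\pi_k(x^k).
\]
\textbf{Step 2.} Define $v^k$ by taking $j=k$ in
\begin{equation}\label{e:rule}
v^j_l=e^j_l+2\Bigg(\sum_{i=1}^{\min\{j-1,N\}}\frac{(w^i_l)^2}{j-i}\Bigg)^{1/2},\qquad l=1,\ldots,N.
\end{equation}
Answer with the germ of $\alpha\,g_k\circ\pi_k$ at $x^k$, and record $w^k=-\nabla F_k(\xi^k)/\|\nabla F_k(\xi^k)\|$.

\noindent\textbf{Step 3.} \textbf{If} $k<N$ \textbf{then} increase $k$ by one and go to \textbf{Step 1}, \textbf{else} define $v^{N+1},\ldots,v^{2N}$ by \eqref{e:rule} and return $f=\alpha\,g_{2N}\circ\pi_N$.
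\end{algorithm}

\begin{remark}
The idea is as follows. Each query extends the path by one segment in a new direction, which lowers the minimum by only a constant. Smoothness forces the sublevel set at height $h$ above the new minimum to contain a ball with radius of order $\sqrt h$. This ball must not cross the supporting hyperplane revealed at an earlier query $i$. At stage $j$, the path must therefore move in the direction $w^i$ with speed of order $(j-i)^{-1/2}$. All the $w^i$ lie in one orthant, so rule \eqref{e:rule} meets these demands together, and its squared speed is only a harmonic sum.

The radius \eqref{e:r} makes this compatible with convexity and smoothness. The factor $W$ supplies the square-root growth. The factors $X_i$ limit the negative part of the profile and do not depend on its positive part. The factor $Y$ keeps the radius growing whenever another factor varies on a short scale.
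\end{remark}

\begin{theorem}\label{t:main}
Let $N\ge4$, $m\ge2N$, $L,\eps>0$, $x^0\in\R^m$ and $K_N=2\cdot10^{10}N\lceil\log(16N)\rceil^8$. For every deterministic algorithm, Algorithm RO returns a pseudoconvex function $f:\R^m\to\R$ with an $L$-Lipschitz gradient and a minimizer $x^*$ such that
\begin{equation}\label{e:class}
f(x^0)-f^*\le\frac{K_N\eps^2}L,\qquad\|x^0-x^*\|\le\frac{K_N\eps}L,\qquad\|\nabla f(x)\|^2\ge\frac{2L}{K_N}(f(x)-f^*)\quad\forall x\in\R^m.
\end{equation}
Moreover, the first $N$ queries of the algorithm on $f$ satisfy
\begin{equation}\label{e:fail}
\|\nabla f(x^k)\|>\eps,\qquad f(x^k)-f^*>\tfrac12\left(f(x^0)-f^*\right),\qquad k=1,\ldots,N.
\end{equation}
\end{theorem}

We first study the radius, then the functions $F_k$, and then prove the theorem.

\subsection{Properties of the radius}

\begin{lemma}\label{l:r}
Let $a$ be an admissible profile.
\begin{itemize}
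\item[(i)] We have $\int_0^1a>-2$, and $a\ge-2^{i+1}$ on $(0,i)$ for $i=1,\ldots,n$. Moreover, $W(a)\ge1$, $\frac12\le Y(a)\le1$ and $0<r(a)\le\min\{W(a),(8+\sup a)^{1/2}\}$.
\item[(ii)] For all $k$ and $t$, the set of $\theta\in\Theta_k$ with $t+s_\theta$ admissible is convex, and $\theta\mapsto r(t+s_\theta)$ is concave on it.
\item[(iii)] For $h\ge0$, the profile $\min\{a,h\}$ is admissible and
\[
r(a)-r(\min\{a,h\})\le\int_h^\infty(\tau+8)^{q-1}\,|\{a>\tau\}|\,d\tau.
\]
\item[(iv)] If $a\ge t\ge2^n$, then $r(a+\tau)\le r(a)+\tau/(2\sqrt t)$ for all $\tau\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The inequality $X_1>0$ says that $\int_0^1a_-^2<4$, so $\int_0^1a>-2$. Let $i<n$. If $a<-2^{i+1}$ somewhere on $(0,i)$, the same holds on all of $(i,i+1)$, which contradicts $X_{i+1}>0$. For $i=n$, use $\inf a\ge\sup a-2^n>-2-2^n$.

It follows that $a+8\ge4$ on $(0,1)$, so $W\ge1$. Each integrand in $Y$ is at most $9$, and $\sum_i9i\le6n^2$, so $Y\ge\frac12$. The bounds on $r$ follow from $r\le W^{1-2/n}$.

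(ii) For a continuous nondecreasing function $\psi$,
\[
\int_0^i\psi(s_\theta(u))\,du=\min_{c\in\R}\left\{ic+\int(\psi-c)_+\,d\theta\right\}.
\]
This is the formula of \cite{RU} for a tail mean. Indeed, the last integral equals $\int_0^n(\psi(s_\theta)-c)_+$, which is at least $\int_0^i(\psi(s_\theta)-c)$, with equality for $c=\inf_{(0,i)}\psi(s_\theta)$. The right-hand side is a minimum of affine functions of $\theta$. Hence $W$, $Y$ and all $X_i$, evaluated at $t+s_\theta$, are concave in $\theta$. The exponents in \eqref{e:r} sum to one, and a weighted geometric mean of positive concave functions is concave.

(iii) Truncation at $\tau\ge0$ changes no $X_i$. The function $\tau\mapsto r(\min\{a,\tau\})$ is locally Lipschitz on $[0,\infty)$ and equals $r(a)$ for large $\tau$. Write $\nu=|\{a>\tau\}|$. For almost every $\tau$, the factors evaluated at $\min\{a,\tau\}$ satisfy
\[
\frac{dW}{d\tau}\le q(\tau+8)^{q-1}\nu,\qquad
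\frac{dY}{d\tau}\le\frac\nu{6n^2}\sum_{i\ge1,\ 2^i>\tau}2^{-i}\le\frac{\nu\min\{1,2/\tau\}}{6n^2}\le\frac\nu{\tau+8}.
\]
By (i), $r\le W$, $r\le(\tau+8)^{1/2}$ and $Y\ge\frac12$. Therefore
\[
\frac{dr}{d\tau}\le\frac12(\tau+8)^{q-1}\nu+\frac2n(\tau+8)^{-1/2}\nu\le(\tau+8)^{q-1}\nu,
\]
and we integrate over $\tau\ge h$.

(iv) On these profiles $X_i=Y=1$, so $r=W^{1/(2q)}$, and $W\ge t^q$. The derivative of $r(a+\tau)$ is
\[
\tfrac12W^{1/(2q)-1}\int_0^1(a+\tau+8)^{q-1}du\le\tfrac12t^{1/2-q}\,t^{q-1}=\frac1{2\sqrt t}.\qedhere
\]
\end{proof}

The next lemma is the source of smoothness.

\begin{lemma}\label{l:T}
For any profile $s$, the numbers $t$ for which $t+s$ is admissible form an interval $(t_0,\infty)$ with $t_0$ finite. The map $t\mapsto r(t+s)$ is an increasing bijection of this interval onto $(0,\infty)$. Let $T$ be its inverse, with $T(0)=t_0$. Then $T(\rho)-\frac\Lambda2\rho^2$ is concave and nonincreasing on $[0,\infty)$.
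\end{lemma}

\begin{proof}
Put $a=t+s$, and let primes denote derivatives in $t$. Each $X_i$ is continuous and nondecreasing in $t$, equals $1$ for large $t$, and tends to $-\infty$ as $t\to-\infty$. This gives the interval, and shows that $r\to0$ as $t\downarrow t_0$. Also $r\to\infty$ as $t\to\infty$. On $(t_0,\infty)$, all factors have locally Lipschitz derivatives. With $b=a+8$, these are
\[
W'=q\int_0^1b^{q-1},\qquad X_i'=2^{1-i}\int_0^i(2^{-i}a)_-,\qquad Y'=\frac1{6n^2}\sum_{i=1}^n2^{-i}\int_0^i(1-2^{-i}a)_+.
\]
Let $\ell=\ln r$. Then
\begin{equation}\label{e:ell}
\ell'=\frac1{2W}\int_0^1b^{q-1}+\frac{Y'}{nY}+\frac1{n^2}\sum_{i=1}^n\frac{X_i'}{X_i}.
\end{equation}
All terms are nonnegative and the first is at least $1/(2\sup b)$. In particular, $r'>0$. By Lemma \ref{l:r}(i), $(2^{-i}a)_-\le2$ on $(0,i)$, so
\begin{equation}\label{e:X}
X_i'\ge2^{-i}(1-X_i).
\end{equation}

We first claim that
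\begin{equation}\label{e:first}
r^2\ell'\ge\frac1{256}.
\end{equation}
Let $x=\min_iX_i$, so that $r^2\ge\frac12W^{1/q}x^{2/n}$. By Jensen's inequality, $\int_0^1b^{q-1}\ge W^{(q-1)/q}$, hence $\ell'\ge\frac12W^{-1/q}$. If $x\ge8^{-n}$, these bounds give \eqref{e:first}. If $x<8^{-n}$, then \eqref{e:ell} and \eqref{e:X} give $\ell'\ge2^{-n-1}/(n^2x)$, and so
\[
r^2\ell'\ge\frac{x^{2/n-1}}{2^{n+2}n^2}\ge\frac{4^n}{256n^2}\ge\frac1{256}.
\]

We next claim that, for almost every $t$,
\begin{equation}\label{e:second}
-\ell''\le3000\,n^5(\ell')^2.
\end{equation}
Call an index $i$ \emph{active} if $a<2^i$ somewhere on $(0,i)$. Let $\eta$ be the largest value of $2^{-i}$ over the active indices, with $\eta=0$ if there are none. If $i<n$ is active, then $1-2^{-i-1}a>\frac12$ on $(i,i+1)$, so $Y'\ge2^{-i}/(24n^2)$. If $n$ is active, then $\sup b\le2^{n+2}$, so $\ell'\ge2^{-n}/8$. Consequently,
\begin{equation}\label{e:floor}
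\eta\le24n^3\ell'.
\end{equation}
Let $b_0=\inf_{(0,1)}b\ge4$. If $b_0\le2^n$, the index $i$ with $2^{i-1}<b_0\le2^i$ is active, so $1/b_0\le2\eta$. If $b_0>2^n$, then $\sup b\le2b_0$, so $1/b_0\le4\ell'$. In both cases $1/b_0\le48n^3\ell'$.

Let $Z$ run over the factors $W,Y,X_1,\ldots,X_n$, and let $\gamma_Z\ge n^{-2}$ be the exponent of $Z$ in \eqref{e:r}. Then
\[
-\ell''=\sum_Z\gamma_Z\Big(\frac{Z'}Z\Big)^2+\sum_Z\gamma_Z\frac{-Z''}Z.
\]
The first sum is at most $n^2(\ell')^2$. In the second sum, $-W''\le W'/b_0$, so $W$ contributes at most $\ell'/b_0\le48n^3(\ell')^2$.

If $i$ is inactive, then $X_i$ and the $i$th integral in $Y$ are constant to the right of $t$, so their second derivatives vanish whenever they exist. If $i$ is active, these second derivatives are at most $2n4^{-i}$ in absolute value. The sum of $4^{-i}$ over the active indices is at most $2\eta^2$. Hence $Y$ contributes at most $\eta^2/n$. By \eqref{e:X}, $1/X_i\le1+2^iX_i'/X_i$, so the $X_i$ together contribute at most
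\[
\frac1{n^2}\sum_{i\text{ active}}2n4^{-i}\Big(1+2^i\frac{X_i'}{X_i}\Big)\le\frac{4\eta^2}n+2n\eta\,\ell'.
\]
Using \eqref{e:floor}, we obtain $-\ell''\le(n^2+48n^3+48n^4+2880n^5)(\ell')^2$, which proves \eqref{e:second}.

The inverse $T$ is continuous on $[0,\infty)$ and has a locally Lipschitz derivative on $(0,\infty)$. At $\rho=r(t+s)$, inequalities \eqref{e:first} and \eqref{e:second} give
\[
\frac{dT}{d\rho}=\frac\rho{r^2\ell'}\le\Lambda\rho,\qquad
\frac{d^2T}{d\rho^2}=-\frac{\ell''+(\ell')^2}{r^2(\ell')^3}\le256\cdot3000\,n^5\le\Lambda\quad\text{a.e.}
\]
The lemma follows.
\end{proof}

\subsection{Proof of the lower bound}

\begin{lemma}\label{l:F}
Suppose that $v^1,\ldots,v^k$ satisfy \eqref{e:v}.
\begin{itemize}
\item[(i)] The function $F_k$ is quasiconvex, is nonincreasing in each coordinate, and has a $2\Lambda$-Lipschitz gradient. Moreover, $\{E_k<t\}=S_k(t)$, $F_k\ge E_k\ge-8k-2$, $F_k(0)<0$ and $F_k(nz(8k))<-8k$.
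\item[(ii)] Let $k\le N$. On the set $\{\xi:\xi_l>-1\text{ for all }l>k\}$, the function $F_k$ depends only on $\xi_1,\ldots,\xi_k$. If $\xi_k=0$, then $F_k(\xi)\ge1-8k$.
\item[(iii)] Let $F_k(\xi)>-8k$, let $y$ be the maximizer defining $F_k(\xi)$, and put $t=E_k(y)$. Then $\|\nabla F_k(\xi)\|\ge1/V$, and $w=-\nabla F_k(\xi)/\|\nabla F_k(\xi)\|$ satisfies
\begin{equation}\label{e:support}
\ip w{y'-y}>0\qquad\forall y'\in S_k(t).
\end{equation}
If $F_k(\xi)\ge2^n$, then also $\|\nabla F_k(\xi)\|^2\ge4F_k(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $T_\theta$ be the function of Lemma \ref{l:T} for $s=s_\theta$. The inequality $T_\theta(\rho)<t$ holds exactly when $t+s_\theta$ is admissible and $\rho<r(t+s_\theta)$. Hence $\{E_k<t\}=S_k(t)$ and
\begin{equation}\label{e:E}
E_k(y)=\inf_{\theta\in\Theta_k,\ p\in\R^N_+}T_\theta(\|y-z_\theta-p\|)=\inf_{\theta\in\Theta_k}T_\theta\big(\|(z_\theta-y)_+\|\big).
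\end{equation}
By Lemma \ref{l:r}(i), admissibility forces $t+8k>-2$, so $E_k\ge-8k-2$. Since $z_\theta$ is linear in $\theta$, Lemma \ref{l:r}(ii) shows that every $S_k(t)$ is convex. Thus $E_k$ is finite and quasiconvex.

A concave nonincreasing function of a norm is concave. By Lemma \ref{l:T}, each function in the first infimum of \eqref{e:E} therefore becomes concave when $\frac\Lambda2\|y\|^2$ is subtracted. The same is then true of $E_k$, and Lemma \ref{l:LL} applies. Clearly $F_k\ge E_k$. By \eqref{e:E}, $E_k$ is nonincreasing in each coordinate, and hence so is $F_k$.

If $\xi\in z_\theta+\R^N_+$, then $E_k(y)\le T_\theta(\|y-\xi\|)\le T_\theta(0)+\frac\Lambda2\|y-\xi\|^2$, so $F_k(\xi)\le T_\theta(0)$. If $\theta$ is concentrated at a point $s$, then $z_\theta=nz(s)$, and $T_\theta(0)<-s$ because the zero profile is admissible. Taking $s=0$ and $s=8k$ gives the last two inequalities.

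(ii) For $l>k$ and $\theta\in\Theta_k$, we have $(z_\theta)_l=-1$. By \eqref{e:E}, $E_k$ depends only on its first $k$ coordinates on the stated open set. For $\xi$ in this set, maximize $E_k(y)-\Lambda\|y-\xi\|^2$ subject to $y_l=\xi_l$ for all $l>k$. The solution is an unconstrained local maximizer, hence a global one by concavity. Its value depends only on $\xi_1,\ldots,\xi_k$.

Now let $t=1-8k$, and let $a=t+s_\theta$ be admissible with $\theta\in\Theta_k$. Then $a\le1$, so $r(a)\le3$. On $[0,8k]$, the $k$th coordinate of $z(s)$ is $-\frac1n+(s-8k+8)_+$. Therefore
\[
(z_\theta)_k\ge-1+\int_0^1(a+7)\,du>4.
\]
So $S_k(t)$ contains no point with $\xi_k=0$. At such a point, $F_k(\xi)\ge E_k(\xi)\ge t$.

(iii) We have $t\ge F_k(\xi)>-8k$. We first show that, for $\tau>0$,
\begin{equation}\label{e:shift}
\text{every point of $S_k(t+\tau)$ is within distance $V\tau$ of a point of $S_k(t)$.}
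\end{equation}
Let $\theta\in\Theta_k$ with $t+\tau+s_\theta$ admissible. Let $\tilde\theta\in\Theta_k$ be the image of $\theta$ under $s\mapsto\min\{s+\tau,8k\}$. Then
\[
t+s_{\tilde\theta}=\min\{t+\tau+s_\theta,\ t+8k\}.
\]
By Lemma \ref{l:r}(iii), this profile is admissible and $r(t+s_{\tilde\theta})\ge r(t+\tau+s_\theta)-n\tau$. By \eqref{e:v}, $\|z_{\tilde\theta}-z_\theta\|\le2n^{3/2}\tau$. Since $n+2n^{3/2}\le V$, we obtain \eqref{e:shift}.

The set $S_k(t)$ is open and convex, contains $nz(8k)$, and does not contain $y$. So some unit vector $w$ satisfies \eqref{e:support}. By \eqref{e:shift}, $y-V\tau w\notin S_k(t+\tau)$, that is, $E_k(y-V\tau w)\ge t+\tau$. Applying \eqref{e:transfer} and letting $\tau\downarrow0$, we get
\[
\ip{\nabla F_k(\xi)}w\le-1/V.
\]
To identify $w$, take any $d$ with $\ip{\nabla F_k(\xi)}d<0$. By \eqref{e:transfer}, $y+\tau d\in S_k(t)$ for small $\tau>0$, so $\ip wd>0$. This forces $w=-\nabla F_k(\xi)/\|\nabla F_k(\xi)\|$.

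If $F_k(\xi)\ge2^n$, then $t\ge2^n$. Keeping $\theta$ fixed and using Lemma \ref{l:r}(iv), we obtain \eqref{e:shift} with $1/(2\sqrt t)$ in place of $V$. The same argument gives $\|\nabla F_k(\xi)\|^2\ge4t\ge4F_k(\xi)$.
\end{proof}

The last lemma shows when an answer survives all later extensions of the path.

\begin{lemma}\label{l:keep}
Suppose that $v^1,\ldots,v^{2N}$ satisfy \eqref{e:v}. Let $F_k(\xi)>-8k$ and $w=-\nabla F_k(\xi)/\|\nabla F_k(\xi)\|$. If
\[
\ip w{v^j}\ge(j-k)^{-1/2}\qquad\text{for }k<j\le2N,
\]
then $F_{2N}(\xi)=F_k(\xi)$.
\end{lemma}

\begin{proof}
Since $\Theta_k\subset\Theta_{2N}$, we have $F_{2N}\le F_k$. Let $y$ and $t$ be as in Lemma \ref{l:F}(iii). It suffices to show that $y\notin S_{2N}(t)$, because then $F_{2N}(\xi)\ge t-\Lambda\|y-\xi\|^2=F_k(\xi)$.

For $k<j\le2N$ and $s\in(8j-8,8j)$, we have $t+s+8\ge8(j-k)$. Also $(8(j-k))^{1/(n-2)}\le2^{n/(n-2)}\le\sqrt8$. Hence
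\[
(t+s+8)^{q-1}\le(8(j-k))^{q-1}\le(j-k)^{-1/2}\le\ip w{z'(s)}.
\]
Take $\theta\in\Theta_{2N}$ with $t+s_\theta$ admissible, and let $\bar\theta\in\Theta_k$ be its image under $s\mapsto\min\{s,8k\}$. By Lemma \ref{l:r}(iii) with $h=t+8k$, the profile $t+s_{\bar\theta}$ is admissible and
\[
r(t+s_\theta)-r(t+s_{\bar\theta})\le\int_{8k}^{16N}\ip w{z'(s)}\,|\{s_\theta>s\}|\,ds=\ip w{z_\theta-z_{\bar\theta}}.
\]
By Lemma \ref{l:F}(i), $w\in\R^N_+$. Thus every $y'\in z_\theta+\R^N_++B(r(t+s_\theta))$ satisfies
\[
\ip w{y'}>\ip w{z_\theta}-r(t+s_\theta)\ge\ip w{z_{\bar\theta}}-r(t+s_{\bar\theta})\ge\ip wy.
\]
The last step uses \eqref{e:support} and the fact that $z_{\bar\theta}-r(t+s_{\bar\theta})w$ lies in the closure of $S_k(t)$. Hence $y\notin S_{2N}(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We first check that Algorithm RO is well defined. The vector $U_k$ exists because $2k-1<m$. Suppose that, for each $i\le\min\{j-1,N\}$, $w^i$ is a nonnegative unit vector supported on the first $i$ coordinates. Then \eqref{e:rule} gives
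\[
\|v^j\|^2\le1+4\sum_{i=1}^{2N}\frac1i\le5+4\ln(2N)\le4n,
\]
and $v^j$ satisfies \eqref{e:v}. If $j=k\le N$, then $\xi^k_l=0$ for $l\ge k$, so Lemma \ref{l:F} yields
\begin{equation}\label{e:query}
F_k(\xi^k)\ge1-8k,\qquad\|\nabla F_k(\xi^k)\|\ge1/V.
\end{equation}
The same lemma shows that $w^k$ is nonnegative and supported on the first $k$ coordinates. This completes the induction.

Next, we show that all answers agree with $f$. For $k\le N$ and $k<j\le2N$, rule \eqref{e:rule} gives $v^j\ge2(j-k)^{-1/2}w^k$ coordinatewise. Hence $\ip{w^k}{v^j}\ge2(j-k)^{-1/2}$. By \eqref{e:query} and the continuity of $F_k$ and $\nabla F_k$, the hypotheses of Lemma \ref{l:keep} hold at all points near $\xi^k$. So $F_{2N}=F_k$ near $\xi^k$. The choice of the vectors $U_l$ gives $\pi_N(x^k)=\xi^k$, and Lemma \ref{l:F}(ii) gives $F_k\circ\pi_N=F_k\circ\pi_k$ near $x^k$. Thus the $k$th answer is the germ of $f$ at $x^k$. Since the algorithm is deterministic, its first $N$ queries on $f$ are $x^1,\ldots,x^N$.

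Now write $F=F_{2N}$ and $g=g_{2N}$. The function $g$ is nonnegative and quasiconvex. By Lemma \ref{l:F}(i), it vanishes at $\xi^*=nz(16N)$, and
\begin{equation}\label{e:g0}
g(0)\le16N,\qquad\|\xi^*\|\le\sqrt N+32n^{3/2}N\le11VN.
\end{equation}
Where $F+16N\le1$, we have $F-\inf F\le3$, so $\|\nabla F\|^2\le12\Lambda$ by Proposition \ref{p:descent}. Elsewhere $\varphi'(F+16N)=1$. The map $\nabla g=\varphi'(F+16N)\nabla F$ is locally Lipschitz. Along any unit-speed line, its derivative has norm at most $2\Lambda+12\Lambda$ almost everywhere. Hence $\nabla g$ is $14\Lambda$-Lipschitz.

Suppose that $g(\xi)>0$, so that $F(\xi)>-16N$. If $F(\xi)<2^n$, then $g(\xi)\le64N$. In this case Lemma \ref{l:F}(iii) and the identity $(\varphi')^2=\min\{1,2\varphi\}$ give $\|\nabla g(\xi)\|^2\ge\min\{1,2g(\xi)\}/V^2$. If $F(\xi)\ge2^n$, the same lemma gives $\|\nabla g(\xi)\|^2\ge4F(\xi)\ge2g(\xi)$. Therefore
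\begin{equation}\label{e:PL}
\|\nabla g(\xi)\|^2\ge\frac{g(\xi)}{64NV^2}\qquad\forall\xi\in\R^N.
\end{equation}
In particular, $g$ is pseudoconvex by Proposition \ref{p:qc}(ii). By \eqref{e:query}, $F(\xi^k)+16N\ge8N+1$ for $k\le N$, so
\begin{equation}\label{e:gk}
\|\nabla g(\xi^k)\|\ge1/V,\qquad g(\xi^k)>8N\ge\tfrac12g(0).
\end{equation}

Finally, let $U$ be the matrix with orthonormal columns $U_1,\ldots,U_N$. Then $f(x)=\alpha g(U^\top(x-x^0)/\beta)$ is pseudoconvex, and its gradient has Lipschitz constant $14\Lambda\alpha/\beta^2=L$. It attains $f^*=0$ at $x^*=x^0+\beta U\xi^*$. Since $\alpha/\beta=2V\eps$, \eqref{e:gk} gives \eqref{e:fail}. From \eqref{e:g0} and \eqref{e:PL},
\[
f(x^0)\le896\Lambda V^2N\,\frac{\eps^2}L,\qquad\|x^0-x^*\|\le308\Lambda V^2N\,\frac\eps L,\qquad\|\nabla f(x)\|^2\ge\frac{2Lf(x)}{1792\Lambda V^2N}.
\]
As $1792\Lambda V^2N\le K_N$, this proves \eqref{e:class}.
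\end{proof}

\begin{remark}
In the lower bounds of \cite{CDHS1,CDHS2}, the hard function is fixed in advance and only its rotation is hidden. Here the shape of the function depends on the queries through \eqref{e:rule}. The usual passage to randomized algorithms by a random rotation is therefore unavailable, and Theorem \ref{t:main} makes no claim about them.
\end{remark}

\section{Applications to gradient methods}

We now compare Theorem \ref{t:main} with upper bounds. These come from classical arguments, which we include for completeness.

\subsection{The complexity of smooth quasiconvex programming}

Consider the quasiconvex functions on $\R^m$ that have an $L$-Lipschitz gradient and a minimizer $x^*$ with $f(x^0)-f^*\le\Delta$ and $\|x^0-x^*\|\le R$. Let $\mathcal N$ be the least number of queries within which some deterministic algorithm finds an $\eps$-stationary point of every such function.

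\begin{corollary}\label{c:complexity}
There are absolute constants $c_1,c_2>0$ such that, if $M=\min\{L\Delta/\eps^2,\,LR/\eps\}\ge2$, then
\[
c_1\min\left\{m,\ \frac M{\log^8M}\right\}\le\mathcal N\le c_2\min\left\{m\log\frac{LR}\eps,\ M\right\}.
\]
The same bounds hold for the pseudoconvex subclass.
\end{corollary}

\begin{proof}
If $m<8$ or $M<K_4$, the lower bound follows from $\mathcal N\ge1$. Otherwise, apply Theorem \ref{t:main} with the largest $N$ such that $2N\le m$ and $K_N\le M$.

We prove three upper bounds. First, a gradient step with step-size $1/L$ decreases $f$ by at least $\|\nabla f\|^2/(2L)$. Among the first $J$ iterates, one therefore has $\|\nabla f\|^2\le2L\Delta/J$. This gives $\mathcal N\le\lceil2L\Delta/\eps^2\rceil$.

Second, let $J=\lceil LR/\eps\rceil$ and run the normalized method of \cite{Nes84},
\[
x^{k+1}=x^k-\frac R{\sqrt J}\,d^k,\qquad d^k=\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|},\qquad k=0,\ldots,J-1,
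\]
stopping if a gradient vanishes. Put $h_k=\ip{d^k}{x^k-x^*}\ge0$. Expanding $\|x^{k+1}-x^*\|^2$ and summing shows that $\min_kh_k\le R/\sqrt J$. By Proposition \ref{p:qc}(i), $f(x^k)<f(x^*+hd^k)\le f^*+Lh^2/2$ for every $h>h_k$. So the best iterate has gap at most $LR^2/(2J)$. Starting from it, $J$ iterations of gradient descent find a point with $\|\nabla f\|\le LR/J\le\eps$.

Third, run the center-of-gravity method on $x^0+B(R+\eps/L)$, keeping at each query the halfspace $\ip{\nabla f(x^k)}{x-x^k}\le0$. If $\|\nabla f(x^k)\|>\eps$, then $f(x^k)>f^*+\eps^2/(2L)$, so the cut retains $x^*+B(\eps/L)$. By Gr\"unbaum's theorem \cite{Grunbaum}, a cut through the center of gravity of a convex body retains at most the fraction $1-1/e$ of its volume. Comparing volumes gives $\mathcal N=O(m\log(LR/\eps))$.
\end{proof}

\subsection{Near-optimality of the self-adaptive algorithm}

For $C=\R^m$, Algorithm GDA of \cite{TH} has parameters $\lambda_0>0$ and $\sigma,\kappa\in(0,1)$. It always takes the step $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$. It keeps $\lambda_{k+1}=\lambda_k$ if
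\begin{equation}\label{e:test}
f(x^{k+1})\le f(x^k)-\sigma\lambda_k\|\nabla f(x^k)\|^2,
\end{equation}
and sets $\lambda_{k+1}=\kappa\lambda_k$ otherwise. It uses one query per iteration and does not know $L$.

\begin{corollary}
Let $M=L\Delta/\eps^2\ge2$. On pseudoconvex functions with an $L$-Lipschitz gradient and initial gap at most $\Delta$, Algorithm GDA finds an $\eps$-stationary point in $O(M)$ queries, with a constant depending only on $L\lambda_0$, $\sigma$ and $\kappa$. In dimension $m\ge M$, every deterministic algorithm needs $\Omega(M/\log^8M)$ queries on this class.
\end{corollary}

\begin{proof}
The lower bound is Corollary \ref{c:complexity} with $R=\Delta/\eps$. For the upper bound, let $J\ge0$ be the least integer with $\kappa^J\lambda_0\le2(1-\sigma)/L$. By Proposition \ref{p:descent}, test \eqref{e:test} fails at most $J$ times, and $\lambda_k\ge\kappa^J\lambda_0$. By the same proposition, a failed step multiplies the gap by at most $A=1+L^2\lambda_0^2$. The failed steps thus increase $f$ by at most $(A^J-1)\Delta$ in total, so the successful steps decrease it by at most $A^J\Delta$. Hence at most
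\[
J+\frac{A^J\Delta}{\sigma\kappa^J\lambda_0\eps^2}
\]
iterates fail to be $\eps$-stationary.
\end{proof}

\begin{remark}
For a general closed convex set $C$, the projected gradient method with step-size $1/L$ makes the residual $L\|x-P_C(x-\nabla f(x)/L)\|$ at most $\eps$ in $O(L\Delta/\eps^2)$ steps. Here $P_C$ is the projection onto $C$. For $C=\R^m$ the residual is the gradient norm. So the deterministic worst case over all pseudoconvex problems \ref{OP} is also $L\Delta/\eps^2$, up to logarithmic factors.
\end{remark}

\subsection{Pseudoconvexity with the Polyak--\L{}ojasiewicz inequality}

Suppose that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. A gradient step with step-size $1/L$ then multiplies the gap by at most $1-\mu/L$, so $O(L/\mu)$ steps halve it. This order is optimal on the whole class \cite{Yue}. For deterministic algorithms, it remains nearly optimal when all sublevel sets are convex.

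\begin{corollary}
Let $2\le L/\mu\le m$. On pseudoconvex functions with an $L$-Lipschitz gradient that satisfy the above inequality, every deterministic algorithm needs $\Omega\big((L/\mu)/\log^8(L/\mu)\big)$ queries in the worst case to halve the initial gap.
\end{corollary}

\begin{proof}
The claim is trivial if $L/\mu<K_4$. Otherwise, apply Theorem \ref{t:main} with the largest $N$ such that $K_N\le L/\mu$, and use the last inequalities in \eqref{e:class} and \eqref{e:fail}.
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the deterministic complexity of finding stationary points of smooth quasiconvex and pseudoconvex functions, jointly in the dimension, the initial gap and the initial distance. Convex sublevel sets guarantee the convergence of gradient methods, but they do not give deterministic algorithms the acceleration available under convexity. For a given initial gap and in high dimension, no deterministic use of momentum, line-search or adaptive step-sizes improves polynomially on gradient descent. We did not optimize the constants or the power of the logarithm, and we have not determined whether a logarithmic loss is necessary.

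\end{document}
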